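\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\offdiag}{{\rm offdiag}}
\newcommand{\ones}{{\bf 1}}
\newcommand{\bu}{{\bm u}}
\newcommand{\bv}{{\bm v}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\title{The cancellation-free complexity of positive semialgebraic functions, with application to the roots of an M-matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A computation is cancellation-free if it only adds, multiplies and divides positive numbers. For every positive semialgebraic function on the positive orthant, we determine the order of the number of such operations needed to reach relative error $\eps$ for all data. Programs do not branch, and may use the $q$th roots of the data for a suitable fixed $q$. Exactly four cases occur: the number is bounded, of order $\log\log(1/\eps)$, of order $\log(1/\eps)$, or infinite for small $\eps$. Each case is characterized. The first two hold precisely when the component-wise condition numbers of all orders are bounded. There is then a self-correcting cancellation-free iteration that converges quadratically from every positive starting point, uniformly in the data. For M-matrices of fixed size and zero pattern given by triplets, singular or not, such an iteration exists for the square root and for all $p$th roots. In contrast, the smallest eigenvalue of a dense nonsingular M-matrix of size at least two requires order $\log(1/\eps)$ operations, even if comparisons are allowed. The constants depend on the function, hence on the matrix size, and are not estimated.
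\end{abstract}

\section{Introduction}\label{sec:intro}

A real square matrix $A$ with nonpositive off-diagonal entries is an M-matrix whenever $A\bu=\bv$ for some vectors $\bu>0$ and $\bv\ge0$. In this case $A$ is determined by the \emph{triplet} $(P,\bu,\bv)$, where $P=-\offdiag(A)$. Starting from a triplet, the GTH algorithm \cite{gth,axy} performs Gaussian elimination without subtracting, and so obtains every entry of the inverse to high relative accuracy. The same principle underlies accurate algorithms for nonlinear matrix equations \cite{xxl,np}; see \cite{toolbox} for a recent implementation of triplet methods.

For a nonlinear problem, the absence of cancellation has to be reconciled with fast convergence. Bini, Iannazzo, Meini and Meng \cite{bimm1} gave triplet versions of Cyclic Reduction (CR) and of the Incremental Newton iteration for the square root $A^{1/2}$. These slow down as $A$ approaches singularity, and converge linearly when $A$ is singular. The shift proposed in \cite{bimm1} restores quadratic convergence but introduces subtractions, whose removal is left open there. The self-correcting iterations of \cite{bimm2} avoid cancellation, at a linear rate that depends on the eigenvalues. The computation of $p$th roots is also proposed in \cite{bimm1} as a further problem.

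These results raise a general question. When does avoiding cancellation force slow convergence, whatever the algorithm? Since the purpose of triplets is to obtain guarantees that do not depend on the data, we ask for rates that do not depend on the data either.

In this paper we answer the question for every semialgebraic function $f$ with positive arguments and positive values. We consider programs without branches, which may use the $q$th roots of the data for a fixed $q$. The answer is read from the function
\[
F(t)=\log f(e^{t_1},\ldots,e^{t_m}),
\]
whose first derivatives are, up to sign, the component-wise condition numbers of $f$. Table~\ref{tab} gives the optimal number of operations for relative error $\eps$. No intermediate order of growth is possible, and all four cases occur for M-matrices.

\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{p{5.3cm}|c|l}
Property & Operations & Example\\ \hline
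all derivatives of $F$ bounded, $f$ rational in roots of the data & $O(1)$ & $A^{-1}$\\
all derivatives of $F$ bounded, $f$ not of this form & $\Theta(\log\log(1/\eps))$ & $A^{1/2}$, $A^{1/p}$\\
any other uniformly continuous $F$ & $\Theta(\log(1/\eps))$ & smallest eigenvalue\\
$F$ not uniformly continuous & $\infty$ & its eigenvector
\end{tabular}
\caption{The four cases. The examples refer to dense M-matrices of fixed size $n\ge2$, given by triplets with $\bv>0$.}\label{tab}
\end{table}

In the first two cases we construct a single fixed-point iteration that behaves like Heron's rule for the scalar square root. It has no subtraction, converges quadratically from any positive starting point, and does not accumulate rounding errors. Its bounds are uniform in the data. Hence speed and absence of cancellation are compatible for the roots of an M-matrix. They are incompatible for the smallest eigenvalue, although its condition numbers are bounded, and for the general quadratic equation solved by CR, already in the scalar case.

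The classification concerns the dependence on $\eps$ for a fixed function. The upper bounds are existence results, and we do not claim that their constants are polynomial in the matrix size.

The closest earlier work deals with exact evaluation. Demmel, Dumitriu, Holtz and Koev \cite{ddhk} study which polynomials can be evaluated accurately in rounded arithmetic, in a model that allows subtractions. Fomin, Grigoriev and Koshevoy \cite{fgk} study the size of subtraction-free circuits for rational functions. For polynomials, the first line of Table~\ref{tab} is essentially a theorem of Handelman \cite{h85}, which extends one of P\'olya. Concerning approximation, doubly exponential convergence for the scalar $p$th root on an interval is obtained in \cite{gn}, and a related link between analyticity and speed, for the simulation of coins, is found in \cite{nacu}. Our lower bounds adapt two classical ideas of approximation theory: rapid approximation forces smoothness, as in Bernstein's theorems, and very rapid rational approximation forces single-valuedness \cite{gonchar}. To our knowledge, the classification and the characterization of uniformly quadratic iterations are new.

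The paper is organized as follows. Section~\ref{sec:prel} defines the model, states the two main theorems and recalls some tools. Section~\ref{sec:nf} gives a normal form that reduces the problem to a compact set of data. The algorithms are constructed in Section~\ref{sec:alg}. Section~\ref{sec:low} contains the error analysis and the lower bounds. Section~\ref{sec:M} treats M-matrices, and Section~\ref{sec:conc} draws conclusions.

\section{Preliminaries}\label{sec:prel}

We write $\R_+=(0,\infty)$ and use the maximum norm. Logarithms and exponentials of vectors are component-wise. Relative errors are measured by
\[
\dist(x,y)=\|\log x-\log y\|.
\]
For a scalar $q$ we set $x^{[q]}=(x_1^q,\ldots,x_m^q)$, while $x^a=\prod_i x_i^{a_i}$ for a vector $a$. The letters $c,C$ denote positive constants, which may change from line to line. They may depend on $f$ and $q$, but not on the data or on the accuracy.

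\subsection{Programs and conditioning}

A \emph{$q$-program} of length $N$ is a sequence of $N$ operations. Each forms the sum, product or quotient of two quantities, chosen among the previous results, the positive real constants, and $x_1^{1/q},\ldots,x_m^{1/q}$. We identify a program with the function that it outputs. Roots of the data cannot be dispensed with, since no rational function approximates $\sqrt x$ with bounded relative error on $\R_+$.

For $f:\R_+^m\to\R_+$, let $N_q(f,\eps)$ be the least length of a $q$-program $\wt f$ such that
\[
\dist(\wt f(x),f(x))\le\eps\qquad\hbox{for all }x\in\R_+^m.
\]
We set $N_q(f,\eps)=\infty$ if there is no such program.

We call $F(t)=\log f(e^t)$ the \emph{logarithmic form} of $f$. We say that $f$ is \emph{uniformly well posed} if $F$ is uniformly continuous on $\R^m$. We say that $f$ is \emph{smoothly conditioned} if $F$ is of class $C^\infty$ and each of its partial derivatives of positive order is bounded on $\R^m$. The second property implies the first.

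\begin{theorem}\label{thm:main}
Let $f:\R_+^m\to\R_+$ be semialgebraic. There is a positive integer $q_0$ such that the following holds for each fixed multiple $q$ of $q_0$, as $\eps\to0$.
\begin{itemize}
\item[(I)] If $f$ is smoothly conditioned and $f(x^{[r]})$ is rational for some positive integer $r$, then a $q$-program computes $f$ exactly.
\item[(II)] If $f$ is smoothly conditioned and there is no such $r$, then $N_q(f,\eps)=\Theta(\log\log(1/\eps))$.
\item[(III)] If $f$ is uniformly well posed but not smoothly conditioned, then $N_q(f,\eps)=\Theta(\log(1/\eps))$.
\item[(IV)] If $f$ is not uniformly well posed, then $N_q(f,\eps)=\infty$ for all small $\eps$.
\end{itemize}
\end{theorem}

A \emph{cancellation-free fixed-point iteration} for $f$ consists of maps
\[
\Phi:\R_+^m\times\R_+^k\to\R_+^k,\qquad \Psi:\R_+^m\times\R_+^k\to\R_+,
\]
computed by additions, multiplications and divisions from $x^{[1/q]}$, $w$ and positive constants, and of a continuous map $w_*:\R_+^m\to\R_+^k$, such that
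\[
\Phi(x,w_*(x))=w_*(x),\qquad \Psi(x,w_*(x))=f(x).
\]
The integers $k$ and $q$ are part of the iteration.

\begin{theorem}\label{thm:heron}
For a semialgebraic $f:\R_+^m\to\R_+$ the following are equivalent.
\begin{itemize}
\item[(a)] The function $f$ is smoothly conditioned.
\item[(b)] It has a cancellation-free fixed-point iteration such that the spectral radius of $\partial_w\Phi(x,w_*(x))$ is at most a constant $\rho<1$ for all $x$.
\item[(c)] It has a cancellation-free fixed-point iteration such that, for all $x$ and $w$,
\begin{equation}\label{eq:quad}
\dist(\Phi(x,w),w_*(x))\le\tfrac12\min\{1,\dist(w,w_*(x))\}^2 .
\end{equation}
\end{itemize}
\end{theorem}

Both theorems are proved in Sections~\ref{sec:nf}--\ref{sec:low}. The following estimate is the source of the restrictions on cancellation-free programs. We write $\partial_\xi$ for the derivative in the direction $\xi\in\R^m$.

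\begin{lemma}\label{lem:strip}
If $G$ is holomorphic and $|\operatorname{Im}G|\le1$ on $\{t\in\mathbb C^m:\|\operatorname{Im}t\|<\theta\}$, then
\[
|\partial_\xi^kG(t)|\le2\,k!\,(\|\xi\|/\theta)^k,\qquad t\in\R^m,\quad k\ge1.
\]
This applies, with $\theta=2^{-N}$, to the logarithmic form of any program of length $N$.
\end{lemma}
\begin{proof}
If a holomorphic function on a disc of radius $r$ has imaginary part bounded by $1$, its $k$th Taylor coefficient has modulus at most $2r^{-k}$ for $k\ge1$. Apply this to $s\mapsto G(t+s\xi)$.

Now run a program on $x=e^t$, with $\|\operatorname{Im}t\|<2^{-N}$. A product or a quotient at most doubles a bound on the arguments. A sum of two nonzero numbers in a sector $|\arg z|\le\gamma<\pi/2$ is nonzero and stays in that sector. By induction, the $j$th result is nonzero and its argument has modulus at most $2^j\|\operatorname{Im}t\|<1$.
\end{proof}

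\subsection{Tools from real algebraic geometry}

We use the following facts; see \cite[Chs.~2 and 8]{bcr} for (F1)--(F4).

\begin{itemize}
\item[(F1)] Sets defined by first-order formulas from semialgebraic sets are semialgebraic. A semialgebraic function $g$ satisfies an equation $T(x,g(x))=0$ with $T$ a nonzero polynomial. In one variable, it has convergent Puiseux expansions at $0^+$ and at $+\infty$.
\item[(F2)] A continuous semialgebraic function on a compact subset of $\R^M$ is H\"older continuous, and has a continuous semialgebraic extension to $\R^M$.
\item[(F3)] A $C^\infty$ semialgebraic function, called a \emph{Nash function}, is analytic. A real formal power series that is algebraic over the polynomials converges, and defines a Nash function near the origin.
\item[(F4)] (Artin--Mazur.) Let $g$ be a Nash function on a connected Nash submanifold $U\subset\R^M$. There is a Nash map $y:U\to\R^k$, with $y_1=g$, whose graph is an open subset of a nonsingular irreducible real algebraic set.
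\item[(F5)] (Handelman \cite{h88}.) A polynomial that is strictly positive on a compact convex polytope is, on that polytope, a polynomial with nonnegative coefficients in the affine functions that define its facets.
\item[(F6)] An ordered field is real closed if it has a convex henselian valuation ring with real closed residue field and divisible value group \cite[Sec.~4.3]{ep}. Here henselian means that simple roots in the residue field lift.
\end{itemize}

\section{A normal form for well-posed problems}\label{sec:nf}

\subsection{A compact space of data}

We recall a standard construction of toric geometry \cite[Ch.~2]{cls}. Let $\Delta\subset\R^m$ be a full-dimensional lattice polytope. Assume that it is \emph{smooth}: at each vertex $a$, the nearest lattice points $a_1,\ldots,a_m$ on the edges from $a$ are such that the vectors $a_i-a$ form a basis of $\mathbb Z^m$. The monomials $z_i=x^{a_i-a}$ are then coordinates on $\R_+^m$. The set $(0,1]^m$ in these coordinates corresponds, under $t=\log x$, to the cone
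\[
\sigma_a=\{t:\ \langle b,t\rangle\le\langle a,t\rangle\ \hbox{for all }b\in\Delta\}.
\]
Given finitely many rational linear forms, one can choose $\Delta$ so that none of them changes sign on any $\sigma_a$. Indeed, every complete rational fan has a smooth projective refinement \cite[Secs.~6.1 and 11.1]{cls}.

Let $\mathcal A=\Delta\cap\mathbb Z^m$, and define $\mu:\R_+^m\to\R^{\mathcal A}$ by
\[
\mu_b(x)=x^b\Big/\sum_{b'\in\mathcal A}x^{b'}.
\]
The real Zariski closure $X$ of the image of $\mu$ is a nonsingular algebraic set of dimension $m$. It is covered by the charts $\{\mu_a\ne0\}$, for $a$ a vertex, with coordinates $z_i=\mu_{a_i}/\mu_a$. Let $K$ be the intersection of $X$ with the standard simplex. In each chart, $K$ is the set $[0,\infty)^m$. Thus $K$ is compact and is the closure of $\mu(\R_+^m)$.

\begin{lemma}\label{lem:pos}
Let $R(\mu,s)$ be a polynomial that is strictly positive on $K\times[-1,1]^k$, where $k\ge0$. After the substitutions $\mu=\mu(x)$ and $s_j=(w_j-1)/(w_j+1)$, it is computed exactly by a $1$-program in $(x,w)$.
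\end{lemma}
\begin{proof}
Let $E(\mu)$ be the sum of the squares of a set of equations for $X$. By compactness, $R+LE$ is strictly positive on the product of the simplex and the cube if $L$ is large. By (F5), it is a polynomial with nonnegative coefficients in the quantities $\mu_b$, $1+s_j=2w_j/(1+w_j)$ and $1-s_j=2/(1+w_j)$. Finally, $E(\mu(x))=0$.
\end{proof}

\subsection{The normal form}

\begin{theorem}\label{thm:nf}
Let $f$ be semialgebraic and uniformly well posed. There are a positive integer $\nu$ and a smooth polytope $\Delta$ such that, for every multiple $q$ of $\nu!$,
\begin{equation}\label{eq:nf}
f(x^{[q]})=h(x)\,g(\mu(x)),
\end{equation}
where $h$ is a $1$-program and $g:K\to\R_+$ is continuous and semialgebraic. If $f$ is smoothly conditioned, then $g$ extends to a Nash function on a connected open semialgebraic neighborhood of $K$ in $X$.
\end{theorem}
\begin{proof}
Let $T(x,y)=\sum_{j=0}^\nu c_j(x)y^j$, with $c_\nu\ne0$, be a squarefree polynomial such that $T(x,f(x))=0$. Let $D\ne0$ be its discriminant with respect to $y$, with $D=1$ if $\nu=1$. Let $B$ be the set of vectors $(\alpha-\alpha')/(j'-j)$, where $x^\alpha y^j$ and $x^{\alpha'}y^{j'}$ occur in $T$ and $j\ne j'$.

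Consider the differences $\gamma$ of two exponents of the same $c_j$, of two exponents of $D$, or of two elements of $B$. Choose $\Delta$ so that none of the forms $\langle\gamma,t\rangle$ changes sign on any $\sigma_a$. From now on we replace $f$, $T$, $D$, $B$ by $f(x^{[q]})$, $T(x^{[q]},y)$, $D(x^{[q]})$, $qB$. The sign property is preserved, and $B$ is now contained in $\mathbb Z^m$.

Fix a vertex $a$, with coordinates $z$. For each $\gamma$ as above, either $x^\gamma$ or $x^{-\gamma}$ is a monomial in $z$ with nonnegative exponents. Hence $D$ and each nonzero $c_j$ can be written as
\[
D=x^{\alpha}\wt D(z),\qquad c_j=x^{\alpha_j}\wt c_j(z),
\]
where $\wt D$ and $\wt c_j$ are polynomials that do not vanish at $z=0$.

\emph{Step 1: the factor $h$.}
For $z\in(0,r]^m$ and $r$ small, $|c_j|$ is within a constant factor of $x^{\alpha_j}$. In the equation $\sum_jc_jf^j=0$, the two terms of largest modulus are within a factor $\nu$ of each other. So at each such $z$ we have $\dist(f,x^\beta)\le C$ for some $\beta\in B$. For distinct $\beta,\beta'\in B$ we have $\dist(x^\beta,x^{\beta'})\ge\log(1/r)$, which exceeds $2C$ if $r$ is small. By connectedness, a single exponent $\beta_a$ serves on all of $(0,r]^m$.

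Put $\varphi(z)=f(x)/x^{\beta_a}$. The function $\log\varphi$ is uniformly continuous in $\log z$ and bounded on $(0,r]^m$. It is therefore bounded on $(0,R]^m$ for every $R$. In particular, $\langle\beta_a-\beta_{a'},t\rangle$ is bounded on the cone $\sigma_a\cap\sigma_{a'}$, and so it vanishes there.

If a generator $t$ of $\sigma_a$ is not in $\sigma_{a'}$, then $\langle a'-a,t\rangle<0$. Thus, for a large integer $L$ and all vertices $a,a'$, the form $\langle\beta_{a'}-\beta_a+L(a'-a),t\rangle$ is nonpositive on $\sigma_a$. Define
\[
h(x)=\sum_{a'\ \rm vertex}x^{\beta_{a'}}\mu_{a'}(x)^L.
\]
Then $h/x^{\beta_a}$ is a quotient of two polynomials in $z$ with nonnegative coefficients and positive constant terms. It remains to extend $\varphi$ to $[0,\infty)^m$.

\emph{Step 2: continuity.}
The difference of two exponents $\alpha_j+j\beta_a$ is a multiple of a difference of two elements of $B$. Hence the monomials $x^{\alpha_j+j\beta_a}$ are totally ordered by divisibility in $z$. Dividing $T(x,x^{\beta_a}y)$ by the least of them, we obtain a polynomial $Q$ such that
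\[
Q(z,\varphi(z))=0,\qquad Q(0,\cdot)\not\equiv0 .
\]
Consider a boundary point of the orthant. Split the coordinates as $z=(z',w)$, so that the point is $(0,w^0)$ with $w^0>0$. The cluster values of $\varphi$ at this point form an interval, since $\varphi$ is continuous and locally bounded and small boxes meet $\R_+^m$ in connected sets. They are also roots of $Q(0,w^0,\cdot)$. So $\varphi$ has a limit whenever this polynomial is nonzero, which holds for a dense set of $w^0$.

For an arbitrary $w^0$, take $w^1$ in this dense set. The diagonal scaling that maps $w^0$ to $w^1$ changes $\log\varphi$ by an amount that tends uniformly to zero as $w^1\to w^0$. Hence the oscillation of $\log\varphi$ at $(0,w^0)$ is zero as well.

Thus $f/h$ extends to a positive continuous function $g$ on $K$. Its graph is the closure of a semialgebraic set. This proves the first assertion. In the remaining steps $f$ is smoothly conditioned, so that $\varphi$ is analytic on $\R_+^m$ by (F3).

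\emph{Step 3: analyticity at generic boundary points.}
Suppose that $\wt c_\nu\wt D$ does not vanish at $(0,w^0)$. Again this holds for a dense set of $w^0$. Take a small complex polydisc about this point, and remove the hyperplanes $z_i'=0$. Over the resulting set, the roots of $T$ form a covering with $\nu$ sheets.

The coefficients of $T$ depend only on $z^{[q]}$. The monodromy around each hyperplane is therefore a $q$th power of a permutation of $\nu$ elements, and so it is trivial. Hence $\varphi$ continues to a single-valued holomorphic function on this set. By Cauchy's bound for the roots of a polynomial, its product with a monomial in $z'$ is bounded, and so extends to the whole polydisc.

If the monomial contains $z_i'$, the boundedness of $\varphi$ at positive points shows that the extension vanishes on an open real subset of $\{z_i'=0\}$. It is then divisible by $z_i'$. Removing the factors one at a time, we find that $\varphi$ is analytic at $(0,w^0)$.

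\emph{Step 4: analyticity at all boundary points.}
Let $w^0>0$ be arbitrary. For $\delta>0$, expand $\varphi(\delta\zeta,w)$ in the variables $Y=(\zeta-\ones,w-w^0)$:
\[
S=\sum_\kappa b_\kappa(\delta)Y^\kappa .
\]
Each $b_\kappa$ is semialgebraic and analytic for $\delta>0$. It is a linear combination, with constant coefficients, of derivatives of $\varphi$ with respect to $\log z$. By smooth conditioning it is bounded as $\delta\to0$. So its Puiseux series has nonnegative exponents.

We show that all these exponents have a common denominator. Regard $S$ as a formal series in $Y$ over the field of complex Puiseux series in $\delta$. It is a root of the nonzero polynomial $Q(\delta\zeta,w,\cdot)$, which has at most $\nu$ roots in this integral domain. The automorphism $\delta^s\mapsto\exp(2\pi is)\delta^s$ permutes these roots. Hence its $e$th power fixes $S$ for some integer $e$ with $1\le e\le\nu$. It follows that $S$ is a formal power series in $\eta=\delta^{1/e}$ and $Y$.

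This series is algebraic, so by (F3) it converges on a neighborhood of a closed polydisc of some small radius $r$. By the identity theorem, applied first to each $b_\kappa$ and then in $Y$, we obtain
\[
\varphi(\eta^e\zeta,w)=\sum_{k\ge0}\eta^kS_k(\zeta,w),\qquad 0<\eta<r,\quad Y\hbox{ real},\quad\|Y\|<r .
\]
The functions $S_k$ are holomorphic and bounded by $Cr^{-k}$ on the complex polydisc $\|Y\|\le r$.

Step 3 applies to a dense set of real $w$. For these $w$ it shows that $S_k=0$ unless $e$ divides $k$, and that $S_{ej}(\cdot,w)$ is a homogeneous polynomial of degree $j$. By the identity theorem, both properties hold for all $w$ in the complex polydisc.

When the radius of a polydisc grows from $r$ to $2$, the maximum modulus of a polynomial of degree $j$ grows at most by the factor $(2/r)^j$. The polydisc of radius $2$ about $\ones$ contains the unit polydisc, so homogeneity gives
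\[
|S_{ej}(z',w)|\le C\,(2r^{-e-1}\|z'\|)^j .
\]
Therefore $\sum_jS_{ej}(z',w)$ is holomorphic in a polydisc about $(0,w^0)$. It agrees with $\varphi$ on an open subset of the positive part of this polydisc, and hence on all of that part.

\emph{Step 5: gluing.}
At each point of $K$ we have found an analytic germ on $X$ that extends $g$. It is algebraic, hence Nash. It is unique, because $K$ is the closure of its interior in $X$. By compactness, finitely many representatives of these germs glue to a Nash function on a small semialgebraic neighborhood of $K$. We keep the connected component that contains $K$.
\end{proof}

\section{Cancellation-free algorithms}\label{sec:alg}

A $1$-program for $f(x^{[q]})$ is a $q$-program for $f$. In \eqref{eq:nf}, the functions $h$ and $\mu$ have a fixed cost. So it is enough to compute $g$.

\subsection{A uniformly quadratic iteration}\label{sec:heron}

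The idea is to run Newton's method in a thin tube around the solution, and to use coordinates that identify the tube with the whole positive orthant.

\begin{proof}[Proof of Theorem~\ref{thm:heron}]
(a)$\Rightarrow$(c). Apply (F4) to the Nash function $g$ of Theorem~\ref{thm:nf}. We obtain a map $y_*(\mu)\in\R^k$ with first component $g$. Let $H(\mu,y)$ be a vector of generators of the ideal of the algebraic set in (F4), and put $J=\partial_yH$.

At a point of the graph of $y_*$, the kernel of the full Jacobian of $H$ is the tangent space of the graph. It contains no nonzero vector of the form $(0,\dot y)$. Hence $J$ has full column rank there. Consider the Gauss--Newton map
\[
\mathcal N(\mu,y)=y-(J^\top J)^{-1}J^\top H(\mu,y).
\]
We have $H(\mu,y)=J(\mu,y)(y-y_*)+O(\|y-y_*\|^2)$. Since $K$ is compact, there are $r,C_0>0$ such that $\det(J^\top J)>0$ and
\[
\|\mathcal N(\mu,y)-y_*(\mu)\|\le C_0\|y-y_*(\mu)\|^2
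\]
whenever $\mu\in K$ and $\|y-y_*(\mu)\|\le r$.

Choose $b>0$ with $2b\le\min\{r,\min_Kg\}$ and $C_0b\le1/16$. By the Weierstrass theorem, there is a polynomial map $\pi$ with $\|\pi-y_*\|\le b/4$ on $K$. For $s\in[-1,1]^k$, set
\[
S(\mu,s)=\frac{\mathcal N(\mu,\pi(\mu)+bs)-\pi(\mu)}{b},\qquad s_*(\mu)=\frac{y_*(\mu)-\pi(\mu)}b .
\]
Then $\|s_*\|\le1/4$ and $\|S-s_*\|\le\frac1{16}\|s-s_*\|^2$. In particular, $\|S\|\le1/2$ on $K\times[-1,1]^k$.

Now substitute $\mu=\mu(x)$ and $s_j=(w_j-1)/(w_j+1)$, and define
\[
\Phi_j=\frac{1+S_j}{1-S_j},\qquad \Psi=h\,(\pi_1+bs_1),\qquad w_{*,j}=\frac{1+s_{*,j}}{1-s_{*,j}} .
\]
The functions $\det(J^\top J)(1\pm S_j)$ and $\pi_1+bs_1$ are polynomials in $(\mu,s)$, strictly positive on $K\times[-1,1]^k$. By Lemma~\ref{lem:pos}, $\Phi$ and $\Psi$ are cancellation-free.

Since $s_j=\tanh(\frac12\log w_j)$, we have $\|s-s_*\|\le\min\{\frac54,\frac12\dist(w,w_*)\}$. The function $\log\frac{1+s}{1-s}$ has Lipschitz constant $8/3$ on $[-\frac12,\frac12]$. Hence
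\[
\dist(\Phi,w_*)\le\tfrac16\min\{\tfrac54,\tfrac12\dist(w,w_*)\}^2,
\]
which implies \eqref{eq:quad}.

(c)$\Rightarrow$(b). By \eqref{eq:quad}, the Jacobian at the fixed point is zero.

(b)$\Rightarrow$(a). Let $\Gamma(t,\omega)$ and $W(t)$ be the logarithmic forms of $\Phi$ and $w_*$, so that $W=\Gamma(t,W)$. By Lemma~\ref{lem:strip}, all derivatives of $\Gamma$ of positive order are bounded. At the fixed point, $\partial_\omega\Gamma$ is diagonally similar to $\partial_w\Phi$. Thus $|\det(I-\partial_\omega\Gamma)|\ge(1-\rho)^k$, and $(I-\partial_\omega\Gamma)^{-1}$ is uniformly bounded.

By the implicit function theorem, the continuous map $W$ is smooth and satisfies $W'=(I-\partial_\omega\Gamma)^{-1}\partial_t\Gamma$. Repeated differentiation shows that all its derivatives of positive order are bounded. The same holds for $F$, by the chain rule and Lemma~\ref{lem:strip} applied to $\Psi$.
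\end{proof}

If $w_{\ell+1}=\Phi(x,w_\ell)$, then \eqref{eq:quad} gives $\dist(w_\ell,w_*)\le2\cdot2^{-2^\ell}$ for $\ell\ge1$ and any $w_0>0$. Since $\Psi$ is Lipschitz with respect to $\dist$, the upper bound in Theorem~\ref{thm:main}(II) follows.

\subsection{Exact formulas}

\begin{proof}[Proof of Theorem~\ref{thm:main}(I)]
Take $q$ divisible by $r$ and by $\nu!$. In each chart, $g$ is a quotient of two coprime polynomials in $z$, and it is analytic at every point of $K$. The denominator cannot vanish at such a point. Otherwise the two polynomials would vanish on a common complex hypersurface germ, contrary to coprimality.

So for each point of $K$ there are polynomials $R_i(\mu)$, $R_i'(\mu)$ such that $R_ig=R_i'$ on $K$ and $R_i$ is nonzero at that point. By compactness, finitely many of the $R_i$ have no common zero on $K$. Then
\[
g=\sum_iR_iR_i'\Big/\sum_iR_i^2
\]
is a quotient of polynomials that are strictly positive on $K$, and Lemma~\ref{lem:pos} applies.
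\end{proof}

\subsection{Functions that are only continuous}

The following theorem gives the upper bound in Theorem~\ref{thm:main}(III). To apply it, extend the function $g$ in \eqref{eq:nf} by (F2), and replace the extension by its maximum with $\min_Kg$.

\begin{theorem}\label{thm:cube}
Let $g:[0,2]^M\to\R_+$ be continuous and semialgebraic. For small $\eps$, a $1$-program of length $O(\log(1/\eps))$ approximates $g$ on $(0,1]^M$ with relative error at most $\eps$.
\end{theorem}

Let $\Omega=(0,2)^M$. A positive semialgebraic function $\phi$ is called \emph{cheap} on a semialgebraic set $U\subset\Omega$ if there is a nonzero polynomial $D$ with the following property. For every small $\delta$, some $1$-program of length $O(\log(1/\delta))$ approximates $\phi$ with relative error at most $\delta$ on $\{z\in U:|D(z)|\ge\delta\}$.

Replacing $\delta$ by a fixed power of $\delta$ only changes the constant in the length. So we may ask for accuracy $\delta^3$, say, and we may use one polynomial $D$, a product, for finitely many functions. Moreover, any positive semialgebraic $\phi$ satisfies a polynomial equation with nonzero leading and constant coefficients. If these are included among the factors of $D$, Cauchy's bound gives
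\begin{equation}\label{eq:range}
c\delta\le\phi(z)\le C/\delta\qquad\hbox{where }|D(z)|\ge\delta .
\end{equation}

The proof of the next lemma follows a valuation-theoretic method that van den Dries, Macintyre and Marker \cite{dmm} used to express subanalytic functions piecewise by terms.

\begin{lemma}\label{lem:cheap}
The cube $\Omega$ is a finite union of semialgebraic sets, each of which has empty interior or is a set on which $g$ is cheap.
\end{lemma}
\begin{proof}
Suppose not. Then the Boolean algebra of semialgebraic subsets of $\Omega$ has an ultrafilter $\mathcal U$ that contains no set of either kind. Consider the semialgebraic functions defined on members of $\mathcal U$, and identify two of them if they agree on a member of $\mathcal U$. They form an ordered field $\mathcal R$, which contains $\R(z)$ and is algebraic over it by (F1).

Let $\mathcal E\subset\mathcal R$ consist of $0$ and of the elements $\pm\phi$, where $\phi$ is cheap on some member of $\mathcal U$. We show that $\mathcal E$ is a real closed field containing $\R(z)$. It then follows that $\mathcal E=\mathcal R$, so that $g$ is cheap on a member of $\mathcal U$, a contradiction.

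\emph{Field operations.} Positive constants and coordinates are cheap, as are sums, products and quotients of cheap functions. Let $\phi>\psi$ be cheap. By \eqref{eq:range}, we may assume that $1-\psi/\phi\ge c\delta$. Compute approximations $a,b$ of $\phi,\psi$ with relative error $\delta^3$. Then $a-b$ approximates $\phi-\psi$ with relative error $O(\delta^2)$, and $r=b/a\le1-c\delta/2$. The identity
\[
\frac{a}{(1+r)(1+r^2)\cdots(1+r^{2^{k-1}})}=\frac{a-b}{1-r^{2^k}},
\]
with $k=\lceil2\log_2(1/\delta)\rceil$, shows that $\phi-\psi$ is cheap. Thus $\mathcal E$ is a field.

\emph{Roots.} For a positive number $a$ and an integer $p\ge2$, iterate
\[
y\gets\bigl((p-1)y+a/y^{p-1}\bigr)/p
\]
from $y=1+a$. The iterates stay above $a^{1/p}$, and their distance from it is multiplied by at most $1-1/p$ at each step. By \eqref{eq:range}, the $p$th root of a cheap function is cheap.

\emph{Simple roots of polynomials.} Let $\mathcal O$ be the ring of elements of $\mathcal E$ whose modulus is bounded by a real constant. It is a convex valuation ring with residue field $\R$. Its value group is divisible by the previous paragraph.

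Let $T(y)=\sum_{j=0}^d\tau_jy^j\in\mathcal O[y]$, and suppose that its residue polynomial $\overline T$ has a simple real root. After a translation and a change of sign, the root is $1$ and $\overline T'(1)>0$. Let $B(y)=L\sum_{j=0}^dy^j$, where the real constant $L$ is large. The coefficients $L+\tau_j$ of $B+T$ are positive, hence cheap. Consider the map
\[
y\mapsto\frac{y\,B(y)}{(B+T)(y)} .
\]
With $\overline T$ in place of $T$, it fixes $1$ and has derivative $1-\overline T'(1)/B(1)\in(0,1)$ there. So for all coefficients near those of $\overline T$, it is a uniform contraction of a fixed interval about $1$. Its fixed point is a root of the polynomial, and is a Lipschitz semialgebraic function of the coefficients.

On a suitable member of $\mathcal U$, the $\tau_j$ are as near as we wish to their residues. There, $O(\log(1/\delta))$ steps with approximate coefficients compute the root to accuracy $\delta$. This root lies in $\mathcal O$ and has residue $1$. Hence $\mathcal O$ is henselian, and (F6) applies.
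\end{proof}

It remains to combine the pieces without branching, and to deal with data near their boundaries.

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
Let $p_1,\ldots,p_r$ be nonzero polynomials that include those defining the sets of Lemma~\ref{lem:cheap} and the associated polynomials $D$. We may assume that $p=\prod_ip_i$ has degree $d\ge1$. Consider the sign vectors $\sigma\in\{\pm1\}^r$ for which $\{z\in\Omega:\sigma_ip_i(z)>0\hbox{ for all }i\}$ is nonempty. Such a set is open, so it lies in a set on which $g$ is cheap. We obtain a program $G_\sigma$ of length $O(\log(1/\delta))$ that approximates $g$ to accuracy $\delta$ wherever $\sigma_ip_i\ge\delta$ for all $i$.

Let $\theta\le1$ be a H\"older exponent of $g$, and put $\tau=\eps^{1/\theta}$. For $z\in(0,1]^M$, consider the points
\[
z_\xi=z+\tau\xi\in\Omega,\qquad\xi\in\{0,\ldots,d\}^M .
\]
We have $g(z_\xi)=g(z)+O(\eps)$. The polynomial $\xi\mapsto p(z+\tau\xi)$ has a coefficient equal to $\tau^d$ times a fixed nonzero constant. Its coefficients are fixed linear combinations of its values on the grid. Hence $|p(z_\xi)|\ge c\tau^d$ for some $\xi$. The $p_i$ are bounded on $\Omega$. So, taking for $\delta\le\eps$ a small constant multiple of $\tau^d$, there is always a pair $(\sigma,\xi)$ such that
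\begin{equation}\label{eq:good}
\sigma_ip_i(z_\xi)\ge2\delta,\qquad i=1,\ldots,r .
\end{equation}

Write $\sigma_ip_i=p_{\sigma i}^+-p_{\sigma i}^-$, where $p^\pm_{\sigma i}$ have nonnegative coefficients and positive constant terms. Define weights and candidate values by
\[
W_{\sigma\xi}=\Bigg(1+\sum_{i=1}^r\bigg(\frac{p_{\sigma i}^-(z_\xi)+2\delta}{p_{\sigma i}^+(z_\xi)}\bigg)^{2^k}\Bigg)^{-1},\qquad
V_{\sigma\xi}=\frac{G_\sigma(z_\xi)}{1+\eps G_\sigma(z_\xi)}\le\frac1\eps .
\]
If $\sigma_ip_i(z_\xi)\ge\delta$ for all $i$, then $V_{\sigma\xi}=g(z)+O(\eps)$. Otherwise one of the ratios in $W_{\sigma\xi}$ is at least $1+c\delta$, so that $W_{\sigma\xi}\le\eps^2$ for a suitable $k=O(\log(1/\eps))$. A pair satisfying \eqref{eq:good} has weight at least $1/(r+1)$. Therefore
\[
\sum_{\sigma,\xi}W_{\sigma\xi}V_{\sigma\xi}\Big/\sum_{\sigma,\xi}W_{\sigma\xi}=g(z)+O(\eps).
\]
The number of pairs is fixed, and the powers cost $k$ squarings each. Since $g$ is bounded away from zero, rescaling $\eps$ completes the proof.
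\end{proof}

\section{Error analysis and lower bounds}\label{sec:low}

\subsection{Rounding errors}

Assume that each operation, each constant and each root of a datum is affected by a factor $e^\delta$ with $|\delta|\le\eps_0$, and that there is no overflow or underflow. By induction, a program of length $N$ is evaluated with relative error at most $2^{N+1}\eps_0$. So $O(\log(1/\eps))$ digits suffice in case (III). For the iteration of Theorem~\ref{thm:heron}(c), the rounding errors are bounded independently of the number of steps.

\begin{theorem}\label{thm:round}
Suppose that \eqref{eq:quad} holds. Let $\wh f_\ell(x)$ be the computed value of $\Psi$ after $\ell\ge1$ computed steps from any positive starting point. There is a constant $C$, depending only on $\Phi$ and $\Psi$, such that for $\eps_0\le1/C$,
\[
\dist(\wh f_\ell(x),f(x))\le C\,(2^{-2^\ell}+\eps_0),\qquad x\in\R_+^m .
\]
\end{theorem}
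\begin{proof}
Let $d_\ell$ be the distance of the $\ell$th computed iterate from $w_*(x)$. Then $d_{\ell+1}\le\frac12\min\{1,d_\ell\}^2+\gamma$, where $\gamma=O(\eps_0)$. We may assume that $\gamma\le1/8$. Put $a_\ell=2\cdot2^{-2^\ell}\le1/2$. We have $d_1\le a_1+4\gamma$. If $d_\ell\le a_\ell+4\gamma$, then
\[
d_{\ell+1}\le a_{\ell+1}+4\gamma a_\ell+8\gamma^2+\gamma\le a_{\ell+1}+4\gamma .
\]
Finally, $\Psi$ is Lipschitz with respect to $\dist$ and is evaluated with error $O(\eps_0)$.
\end{proof}

\subsection{Lower bounds}

We now complete the proof of Theorem~\ref{thm:main}. The arguments hold for every fixed $q$. We write $\Delta_\xi^k$ for the $k$th forward difference with step $\xi$.

\begin{proof}[Proof of (IV)]
By Lemma~\ref{lem:strip}, the logarithmic form of a program is Lipschitz. A uniform limit of Lipschitz functions is uniformly continuous.
\end{proof}

\begin{proof}[Proof of the lower bound in (III)]
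Let
\[
\omega_k(\tau)=\sup\{|\Delta_\xi^kF(t)|:\ t\in\R^m,\ \|\xi\|\le\tau\}.
\]
This quantity is finite and tends to zero with $\tau$. Moreover, $\exp\omega_k(\tau)$ is a semialgebraic function of $e^\tau$. By (F1), either $\omega_k$ vanishes near $0$, or $\omega_k(\tau)\sim c\tau^\alpha$ for some $\alpha>0$.

Suppose that $\omega_k(\tau)=O(\tau^k)$ for every $k$. Then all distributional derivatives $\partial_\xi^kF$ are bounded functions. By polarization so are all partial derivatives of positive order, and $f$ is smoothly conditioned. This is excluded, so $\alpha<k$ for some $k$.

Let a program of length $N$ have error at most $\eps$. By Lemma~\ref{lem:strip},
\[
\omega_k(\tau)\le2^k\eps+2\,k!\,(2^N\tau)^k .
\]
Take $\tau=C\eps^{1/\alpha}$, with $C$ so large that $\omega_k(\tau)\ge2^{k+1}\eps$. We obtain
\[
N\ge\Big(\frac1\alpha-\frac1k\Big)\log_2\frac1\eps-O(1). \qedhere
\]
\end{proof}

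\begin{proof}[Proof of the lower bound in (II)]
The function $f_1(x)=f(x^{[q]})$ is analytic and algebraic, but not rational. So it is a root of a polynomial $T(x,y)$ that is irreducible over $\mathbb C$ and has degree at least $2$ in $y$. Remove from the complex variety $T=0$ the points over the zeros of the discriminant and of the leading coefficient. What remains is a connected complex manifold $\mathcal M$. Over a small closed cube $E\subset\R_+^m$, it contains the graph $E_1$ of $f_1$ and the graph $E_2$ of a second branch $f_2$, with $|f_1-f_2|\ge c$ on $E$.

There are a compact set $E_3\subset\mathcal M$ and $\theta\in(0,1)$ such that
\begin{equation}\label{eq:two}
\sup_{E_2}|\psi|\le\big(\sup_{E_1}|\psi|\big)^\theta\big(\sup_{E_3}|\psi|\big)^{1-\theta}
\end{equation}
for every holomorphic $\psi$ on $\mathcal M$. Indeed, the two-constants theorem, applied to one variable at a time, passes from $E_1$ to a complex polydisc. The three-circles theorem along finitely many chains of polydiscs then reaches all of $E_2$.

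A program of length $N$ for $f_1$ is a quotient $p/r$ of polynomials of degree at most $2^N$. Normalize it so that $\sup_E|r|=1$, and let $\psi(x,y)=r(x)y-p(x)$. If the error is at most $\eps\le1$, then $|\psi|\le C\eps$ on $E_1$ and $|p|\le C$ on $E$. Bernstein's inequality for the growth of polynomials gives $|\psi|\le C^{2^N}$ on $E_3$. The values of $\psi$ on the two graphs differ by $r(f_1-f_2)$. Thus \eqref{eq:two} gives $c\le C\eps+\eps^\theta C^{2^N}$. For small $\eps$, this implies $2^N\ge c\log(1/\eps)$.
\end{proof}

A \emph{branching $q$-program} is a tree in which each node performs an operation as before, or compares two available quantities and branches on the outcome. Its depth is the largest number of such nodes on a path. For smooth functions, branching does not remove the logarithmic lower bound.

\begin{theorem}\label{thm:branch}
Let $f:\R_+^m\to\R_+$ be semialgebraic and of class $C^\infty$, but not smoothly conditioned. For small $\eps$, a branching $q$-program that approximates $f$ on $\R_+^m$ with relative error $\eps$ has depth at least $c\log(1/\eps)$.
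\end{theorem}
\begin{proof}
By polarization, $\partial_\xi^kF$ is unbounded for some $k\ge1$ and some integer vector $\xi$. For $L>0$, consider the segments $\{t+\tau\xi:0\le\tau\le\log(1+r)\}$, with $0<r\le1$, on which $|\partial_\xi^kF|\ge L$. The supremum of the possible values of $r$ is a positive semialgebraic function of $L$. By (F1), for $L\ge2$ there is such a segment whose parameter interval has length at least $L^{-C}$.

Let the depth be $N$, and take $L=4\,k!\,(2^N\|\xi\|)^k$. On the segment, every quantity in the tree is a rational function of $e^{\tau/q}$ of degree at most $C2^N$. There are at most $3^N$ comparisons. So a single path is followed on a subinterval of length at least $cL^{-C}6^{-N}$.

Let $G$ be the logarithmic form of the program along this path. By Lemma~\ref{lem:strip}, $|\partial_\xi^k(F-G)|\ge L/2$ on the subinterval. Take $k+1$ points in it with equal spacing $\tau_0\ge cL^{-C}6^{-N}$. The mean value theorem for differences gives $L\tau_0^k/2\le2^k\eps$. Hence $\eps\ge2^{-C(N+1)}$.
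\end{proof}

\section{Application to M-matrices}\label{sec:M}

Fix the size $n$ and the zero pattern of $P$ and $\bv$. The data $x$ are the components of $\bu$ and the nonzero entries of $P$ and $\bv$. Every positive $x$ defines an M-matrix $A$, and if $0$ is an eigenvalue of $A$ then it is semisimple \cite{bimm1}. Thus the principal power $A^\alpha$ is defined for $0<\alpha<1$. By its \emph{triplet entries} we mean the off-diagonal entries of $-A^\alpha$ and the components of $A^\alpha\bu$. They determine the diagonal of $A^\alpha$ without subtraction.

\begin{theorem}\label{thm:roots}
Fix $n$, a zero pattern and a rational $\alpha\in(0,1)$.
\begin{itemize}
\item[(a)] Each triplet entry of $A^\alpha$ is either identically zero, or a positive, semialgebraic and smoothly conditioned function of the data. Each nonzero entry is therefore computed by a cancellation-free iteration that satisfies \eqref{eq:quad} and Theorem~\ref{thm:round}, whether or not $A$ is singular.
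\item[(b)] Suppose that $n\ge2$, that $p_{ij}>0$ for all $i\ne j$, and that $\bv>0$ or $\bv=0$. For a suitable fixed $q$, the least length of a $q$-program that computes all the nonzero triplet entries with relative error $\eps$ is $\Theta(\log\log(1/\eps))$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) The root $A^{1/p}$ is the unique polynomial in $A$ whose $p$th power is $A$ and whose nonzero eigenvalues satisfy $|\arg\lambda|<\pi/p$. Hence $A^\alpha$ is semialgebraic in the data.

The similarity by $\operatorname{diag}(\bu)$ replaces the data by monomials in the data, and multiplies the triplet entries by monomials. This preserves smooth conditioning, so we may assume that $\bu=\ones$. We use the formula
\[
A^\alpha=c_\alpha\int_0^\infty\tau^{\alpha-1}A(\tau I+A)^{-1}\,d\tau,\qquad c_\alpha=\frac{\sin\pi\alpha}\pi .
\]
It holds on the range of $A$, and both sides vanish on the kernel. For $i\ne j$ it gives
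\[
-(A^\alpha)_{ij}=c_\alpha\int_0^\infty\tau^\alpha\big((\tau I+A)^{-1}\big)_{ij}\,d\tau,\qquad
A^\alpha\ones=c_\alpha\int_0^\infty\tau^{\alpha-1}(\tau I+A)^{-1}\bv\,d\tau .
\]
By the all-minors matrix-tree theorem \cite{chaiken}, the determinant and the entries of the adjugate of $\tau I+A$ are polynomials with nonnegative coefficients in $\tau$, $P$ and $\bv$. So each integrand is either identically zero, or a power of $\tau$ times a quotient of two such polynomials of degree at most $n$ in $x$.

Let $x=e^t$ with $\|\operatorname{Im}t\|<1/(4n)$. All monomials in these polynomials have arguments in $(-\frac14,\frac14)$. A nonzero integrand therefore has argument in $(-\frac12,\frac12)$. Its modulus is at most $1/\cos\frac14$ times its value at $\operatorname{Re}t$, and that value changes by a bounded factor when $\operatorname{Re}t$ varies in a bounded set. Hence the integral is holomorphic in $t$, is nonzero, and has argument in $(-\frac12,\frac12)$. Lemma~\ref{lem:strip} gives
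\[
|\partial_\xi^kF|\le2\,k!\,(4n\|\xi\|)^k,\qquad k\ge1 .
\]

(b) By (a) and Theorem~\ref{thm:main}, it suffices to show that the entries are not all computed exactly by a $q$-program. Set $p_{12}=s^q$ and all the other data equal to $1$. The product of the nonzero eigenvalues of $A$ is $\det A$ if $\bv>0$, and is the sum of the principal minors of order $n-1$ if $\bv=0$. By the matrix-tree theorem it has the form $c_0+c_1s^q$, with $c_0,c_1>0$. The same polynomial in the entries of $A^\alpha$ equals $(c_0+c_1s^q)^\alpha$, which is not a rational function of $s$.
\end{proof}

\begin{remark}\rm
If uniformity in the data is not required, the singular case of \cite{bimm1} has a simple remedy, analogous to the double Newton step of \cite{gl}. Let $A$ be scaled so that $A\le I$. The CR sequences are
\[
W_0=A-I,\quad Z_0=2(A+I),\quad W_{\ell+1}=-W_\ell Z_\ell^{-1}W_\ell,\quad Z_{\ell+1}=Z_\ell+2W_{\ell+1}.
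\]
Put $U_\ell=Z_\ell+2W_\ell$. By induction $U_\ell(Z_\ell-2W_\ell)=16A$, so that $U_{\ell+1}=16AZ_\ell^{-1}$. Thus $U_\ell$ vanishes on the kernel of $A$, and converges quadratically to $4A^{1/2}$ on its range. The off-diagonal entries of $U_\ell$ are sums of numbers of equal sign, and $U_\ell\bu$ is the vector $\bm p_\ell$ already computed without cancellation in \cite{bimm1}. So it suffices to return $U_\ell/4$ in place of $Z_\ell/4$. The number of steps is still unbounded as a nonzero eigenvalue approaches $0$, whereas the bound in Theorem~\ref{thm:roots} is not affected.
\end{remark}

The next theorem shows that other basic problems, given by the same kind of data, fall in the remaining two cases.

\begin{theorem}\label{thm:others}
Let $n\ge2$, $p_{ij}>0$ for all $i\ne j$, and $\bv>0$. Let $\lambda$ be the eigenvalue of $A$ of smallest modulus, and let $y>0$ be an associated eigenvector.
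\begin{itemize}
\item[(a)] The function $\lambda$ is in case (III), and $y_1/y_2$ is in case (IV).
\item[(b)] For data $a,b,c>0$, let $G$ be the smaller root of $aG^2-(a+b+c)G+b=0$. Then $G$ is in case (III), and $1-G$ is in case (IV).
\end{itemize}
For each of these four functions, branching programs need depth $\Omega(\log(1/\eps))$, and there is no iteration as in Theorem~\ref{thm:heron}(b).
\end{theorem}
\begin{proof}
The eigenvalue and the root are simple, so all four functions are Nash. The last assertion will therefore follow from Theorems~\ref{thm:branch} and~\ref{thm:heron}.

(a) The GTH algorithm is a $1$-program for the entries of $A^{-1}$, so their logarithmic forms are Lipschitz. The Perron root $1/\lambda$ of $A^{-1}$ is monotone and homogeneous in these entries. Hence the logarithmic form $F$ of $\lambda$ is Lipschitz, as is known from \cite{axy}. Take $\bu=\ones$ and let $P\to0$. Then $F$ tends to $\min_i\log v_i$, which is not differentiable. So the second derivatives of $F$ are not all bounded.

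Next take $\bu=\ones$, $v_1=1$, $v_2=1\pm\eta$ and $v_i=3$ for $i>2$, with $\eta>0$ small. As $P\to0$, the ratio $y_1/y_2$ tends to $\infty$ for the plus sign and to $0$ for the minus sign. The two sets of data are at distance $O(\eta)$, so the ratio is not uniformly well posed.

(b) We have $G=\sqrt{b/a}\,e^{-\theta}$, where $\theta>0$ and $\cosh\theta=(a+b+c)/(2\sqrt{ab})$. The function $\log\cosh\theta$ is Lipschitz in the logarithms of the data, and $\theta$ is a uniformly continuous function of it. Hence $G$ is uniformly well posed. As $c\to0$ we have $G\to\min\{1,b/a\}$, so $G$ is not smoothly conditioned. In the same limit, $1-G$ tends to $0$ if $a=b$, and to a positive number if $a=(1+\eta)b$. So $1-G$ is not uniformly well posed.
\end{proof}

The equation in (b) is the scalar case of the quadratic equation of a quasi-birth-and-death process. Thus no cancellation-free method for that equation, with a fixed cost per step, can converge faster than linearly with a rate valid for all data.

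\section{Conclusions}\label{sec:conc}

For positive semialgebraic functions, the cost of avoiding cancellation has only four possible orders of growth in our model. A bounded component-wise condition number guarantees $O(\log(1/\eps))$ operations. Uniform quadratic convergence is possible exactly when the condition numbers of all orders are bounded. The roots of an M-matrix satisfy the stronger requirement, while its smallest eigenvalue satisfies only the weaker one.

The construction of the quadratic iteration relies on compactness and gives no useful bound on its size. It remains open whether the square root has an iteration satisfying \eqref{eq:quad} whose cost per step and rounding error constant are both polynomial in $n$. It would also be of interest to obtain the full classification for programs that may branch and subtract input data, as in the ``no inaccurate cancellation'' rule of \cite{ddhk}.

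\end{document}
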